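# Greedy vaccine allocation in metapopulation models: a 0.81 guarantee under uniform transmission, and matching hardness under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Keithley, Choudhuri, Adhikari and Pemmaraju found that greedy vaccine allocation performs well in a commuting SEIR model. Their guarantees depend on submodularity ratios for which no lower bound is proved. We give guarantees that do not use submodularity. We work with the continuous-time form of the model, run to the end of the outbreak, with an initial case in every subpopulation. The factors below hold up to an explicit error that vanishes as initial cases and vaccine bundles become small relative to the subpopulations.

Suppose all locations share a reproduction number $\rho>1$, and let $z>0$ solve $z=1-e^{-\rho z}$. On every travel network and for every budget, greedy allocation averts at least a fraction
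$$\frac{1-1/\rho}{1-\rho(1-z)}>0.81$$
of the cases that an optimal allocation averts. Under the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm has a larger factor, for any rational $\rho>1$.

For arbitrary local reproduction numbers, greedy allocation averts at least one case per dose until the outbreak is eliminated. Its factor is at least $0.81/H^2$, where $H$ is the ratio of the largest to the smallest cumulative force of infection without vaccination. If the smallest is at least 1, the factor is at least $0.29/H$. Under the same complexity assumptions, this last bound is optimal up to a factor $O(\log H)$.

## Author summary

A planner with too few vaccines can send each shipment to the county where it prevents the most infections. We ask how much this rule can lose. In a standard commuting model with equal transmission rates, small shipments and few initial cases, it loses less than 19% of the achievable benefit, however people travel. Under a common conjecture in complexity theory, no efficient method has a better worst case. We also show that unequal infection risk can make the problem much harder.

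## Introduction

Keithley et al. [1] study MaxCasesAverted, the problem of dividing a budget of vaccine bundles among subpopulations linked by commuting. They prove that it is hard to approximate, yet observe that greedy algorithms are usually close to optimal. To explain this, they prove factors such as $1-e^{-\beta}$, where $\beta\le1$ measures how nearly submodular the objective is [2,3]. They estimate a version of $\beta$ by sampling. Even $\beta=1$ gives only $1-1/e\approx0.63$.

This leaves two questions. What does greedy allocation guarantee in terms of the epidemic itself? Can any efficient algorithm guarantee more?

We answer both when all locations share a reproduction number $\rho>1$, in the continuous-time model with small seeds and bundles. Greedy allocation achieves the factor displayed in the abstract (Corollary 10). Assuming the Small-Set Expansion Hypothesis (SSEH), improving on it is NP-hard (Theorem 4). The factor is smallest near $\rho=3.3$, where it is about $0.8104$. For unequal reproduction numbers, we give a guarantee that can be computed from one simulation without vaccination (Theorem 7). Under SSEH, the guarantee must deteriorate as infection risk becomes more unequal (Theorem 5).

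The analysis rests on two network-independent inequalities. The first shows that, until the outbreak is nearly eliminated, *some* subpopulation offers a high return on the next bundle. The second bounds the return per dose of *every* allocation.

Earlier greedy guarantees for vaccination include $1-1/e$ for a one-period objective [4] and factors for stochastic networks that decline from $1-1/e$ as transmission grows [5]. The increasing returns to vaccination in isolated populations were studied by Keeling and Shattock [6] and Duijzer et al. [7]. Our threshold is a ratio of two slopes of their single-population curve. Delmas, Dronnier and Zitt [8,9] show that uniform vaccination minimizes the effective reproduction number for positive semidefinite kernels of constant degree. That objective is convex, whereas outbreak size is not. Simple and optimized allocations have also been compared numerically [10,11]. We know of no earlier constant-factor guarantee for cases averted over arbitrary commuting networks.

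## Materials and methods

### Background

**Notation.** Products of vectors, inequalities between vectors and scalar functions of vectors are coordinatewise. The $i$th unit vector is $\mathbf e_i$. Define
$$\varphi(h)=1-e^{-h},\qquad \Psi(h)=h-1+e^{-h},$$
and, for $h>0$,
$$\kappa(h)=1-\frac{h}{e^h-1},\qquad \mu(h)=\frac{\varphi(h)}{\kappa(h)},\qquad \gamma(h)=\frac{h\varphi(h)}{\Psi(h)},\qquad \tau(h)=\frac{\mu(h)}{\gamma(h)}.$$

For $\rho>1$, let $z>0$ solve $z=\varphi(\rho z)$ and put $h_\rho=\rho z$. Then
$$\mu(h_\rho)=\frac{z}{1-\rho(1-z)},\qquad \gamma(h_\rho)=\frac{z}{1-1/\rho}.\tag{1}$$
In an isolated population with negligible seeding, $\mu(h_\rho)$ is the number of cases averted by the first dose. The average over the doses needed to reach herd immunity is $\gamma(h_\rho)$.

**Lemma 1.** *On $(0,\infty)$, the functions $\mu(h)$, $\varphi(h)/h$ and $\Psi(h)/h^2$ decrease, and $1/\varphi(h)-1/h$ increases. Moreover, $1<\mu<2$, $0.81<\tau\le1$ and $\gamma<3$.*

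The proof is in the Supporting information.

**Small-set expansion.** We represent a regular weighted graph on $m$ vertices by its normalized adjacency matrix $P$, which is rational, symmetric and doubly stochastic.

**Hypothesis 2 (SSEH [12], as stated in [13]).** *For every $\zeta>0$ there is $c\in(0,1/2]$ such that, with $k=cm$, it is NP-hard to distinguish these cases:*

- *YES: some set $S$ of $k$ vertices has $\mathbf 1_S^{\top}P\mathbf 1_S\ge(1-\zeta)k$.*
- *NO: every set $S$ of $k$ vertices has $\mathbf 1_S^{\top}P\mathbf 1_S\le\zeta k$.*

We may assume $k\ge2$.

### The SEIR metapopulation model

There are $K$ subpopulations, with sizes $n_i$ and total size $N$. Each day, $w_{ij}$ residents of $i$ commute to $j\ne i$. Put $p_{ij}=w_{ij}/n_i$ and $p_{ii}=1-\sum_{j\ne i}p_{ij}\ge0$. The number of people present at $j$ is $\hat n_j=\sum_i n_ip_{ij}$. Sums over locations omit those with $\hat n_j=0$.

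With positive parameters $\lambda,r_j,\eta,\delta$, the dynamics are
$$\dot S_i=-q_iS_i,\quad \dot E_i=q_iS_i-\eta E_i,\quad \dot I_i=\eta E_i-\delta I_i,\quad \dot R_i=\delta I_i,$$
$$q_i=\lambda\sum_j p_{ij}r_j\frac{\sum_l p_{lj}I_l}{\hat n_j}.$$
This is the force of infection of [1, Eq 6]. The *local reproduction number* at $j$ is $\rho_j=\lambda r_j/\delta$.

Initially a fraction $\iota_i>0$ of subpopulation $i$ is infectious, and nobody is exposed or recovered. Let $J=\sum_i n_i\iota_i$. A bundle contains $\Delta$ doses of a perfect vaccine. An allocation $\mathbf x\in\mathbb Z_+^K$ immunizes the fraction $v_i=\min\{\Delta x_i/n_i,\,1-\iota_i\}$ at time zero and leaves the fraction $s_i=1-\iota_i-v_i$ susceptible.

For $u\in\mathbb R^K$, define
$$\bar u_j=\frac1{\hat n_j}\sum_l n_lp_{lj}u_l,\qquad (Au)_i=\sum_jp_{ij}\rho_j\bar u_j,\qquad \langle u,u'\rangle=\sum_i n_iu_iu'_i.$$
The matrix $A$ is nonnegative. It is self-adjoint for this inner product, since
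$$\langle u,Au'\rangle=\sum_j\hat n_j\rho_j\bar u_j\bar u'_j.\tag{2}$$

Let $y_i$ be the fraction of subpopulation $i$ that is ever infected, and call $h_i=\int_0^\infty q_i\,dt>0$ its *hazard*. Since $\delta\int_0^\infty I_i\,dt=n_iy_i$, integrating the equation for $S_i$ gives the standard final-size equation [14]:
$$y=\iota+s\,\varphi(h),\qquad h=Ay.\tag{3}$$
Our proofs use the dynamics only through (3). This equation also holds exactly for the daily recursion of [1] if the daily infection probability $q_i$ is replaced by $1-e^{-q_i}$.

We need a standard comparison principle.

**Lemma 3.** *Let $\Phi(u)=\iota+s\varphi(Au)$. If $u,u'\ge0$, $u\le\Phi(u)$ and $u'\ge\Phi(u')$, then $u\le u'$. Hence (3) has a unique nonnegative solution, and this solution is nonincreasing in $\mathbf x$.*

*Proof.* Take the largest $t\le1$ with $tu\le u'$. If $t<1$, monotonicity and concavity give
$$u'\ge\Phi(tu)\ge t\Phi(u)+(1-t)\iota>tu$$
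in every coordinate. This contradicts the choice of $t$. □

### Problem formulation

Let $f(\mathbf x)=\langle\mathbf 1,y\rangle$ be the total number of cases. Write $y^0,h^0$ for the values without vaccination, and put $d=y^0-y\ge0$. The number of cases averted is $g(\mathbf x)=f(\mathbf 0)-f(\mathbf x)=\langle\mathbf 1,d\rangle$.

> **MaxCasesAverted.** Given the model and a budget of $D$ bundles, maximize $g(\mathbf x)$ over $\mathbf x\in\mathbb Z_+^K$ with $\|\mathbf x\|_1\le D$.

Let OPT be the optimum and $B=\Delta D$ the number of doses. Let $h_-=\min_ih_i^0$ and $h_+=\max_ih_i^0$. We measure the effect of bundles and initial cases by
$$\mathcal E=2K\Delta+J+(2h_+JN^2)^{1/3},\qquad \varepsilon=\sqrt{\mathcal E/f(\mathbf 0)}.\tag{4}$$
Since $f(\mathbf 0)\ge\varphi(h_-)N$, we have $\varepsilon\to0$ as $K\Delta/N\to0$ and $J/N\to0$, provided $h_-$ and $h_+$ stay in a compact subset of $(0,\infty)$.

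Subtracting (3) from its unvaccinated version gives an identity used below:
$$d=v\,\varphi(h^0)+s\,\bigl(\varphi(h^0)-\varphi(h)\bigr),\qquad h^0-h=Ad.\tag{5}$$

### Hardness of MaxCasesAverted

The reduction in [1] uses perfect infectivity, in which any exposure infects every susceptible member of a subpopulation at once. The following results hold at finite transmission rates.

**Theorem 4.** *Fix a rational $\rho>1$ and $\xi>0$. Under SSEH, it is NP-hard to distinguish*
$$\mathrm{OPT}\ge(\gamma(h_\rho)-\xi)B\qquad\text{from}\qquad \mathrm{OPT}\le(\mu(h_\rho)+\xi)B.$$
*This holds even when every $\rho_j=\rho$, $D=O(K)$, and $\max_i\iota_i$, $K\Delta/N$ and $\varepsilon$ are at most $\xi$.*

**Theorem 5.** *Fix $\xi\in(0,1/10]$ and an integer $M$ that is sufficiently large in terms of $\xi$. Under SSEH, it is NP-hard to distinguish*
$$\mathrm{OPT}\ge MB/2\qquad\text{from}\qquad\mathrm{OPT}\le(1+5\xi)B.$$
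*This holds even when $h_-\ge1$, $h_+/h_-\le128M\lceil8\xi^{-1}\ln M\rceil$, $D=O(K^2)$ and $\varepsilon\le\xi$.*

By Lemma 3, $f(\mathbf x)$ is the maximum of $\langle\mathbf 1,u\rangle$ over the convex set $\{u:0\le u\le\Phi(u)\}$. This set lies between the boxes $[0,\iota]$ and $[0,\mathbf 1]$, so allocations can be evaluated to any precision in polynomial time. Under SSEH and $\mathrm P\neq\mathrm{NP}$, Theorem 4 therefore rules out every constant factor above $\tau(h_\rho)$. Theorem 5 with $\xi=1/10$ rules out factors above $3/M$. For large $H$, the best factor on instances with $h_-\ge1$ and $h_+/h_-\le H$ is thus $O((\log H)/H)$.

Both proofs use a standard subsampling argument; compare [15].

**Lemma 6.** *In the NO case, let $C\ge1$ be an integer. If $u,u'\in[0,1]^m$ each have coordinate sum at most $Ck$, then $u^\top Pu'\le8C^2\zeta k$.*

*Proof.* The bilinear form is maximized at indicator vectors of sets of size at most $Ck$. Both sets lie in a set $T$ with $k\le|T|\le2Ck$. A uniformly random $k$-subset of $T$ contains any given one or two vertices of $T$ with probability at least
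$$\frac{k(k-1)}{|T|(|T|-1)}\ge\frac1{8C^2}.$$
Taking expectations in the NO condition gives $\mathbf 1_T^\top P\mathbf 1_T\le8C^2\zeta k$. □

**Proof of Theorem 4.** Let $Q$ be a large integer and $\Delta$ a common denominator of the entries of $P$. For each vertex, create a subpopulation of size $n=Q\Delta$ with one initial case. Set $p_{ij}=P_{ij}$ and $\rho_j=\rho$, so that $A=\rho P^2$. Set $D=k\lceil Q(1-1/\rho)\rceil$.

Below, $o(1)$ refers to $Q\to\infty$ and $\zeta\to0$, uniformly in the graph. We have $\iota_i\le1/Q$, $K\Delta/N=1/Q$ and
$$B=(1-1/\rho+o(1))kn,\qquad B\le kn.$$
The unvaccinated solution is constant across subpopulations, with $y_i^0\ge z$ and $h_-=h_+=h_\rho+o(1)$. Hence $\varepsilon=o(1)$.

**Claim i)** *In the YES case, $\mathrm{OPT}\ge(\gamma(h_\rho)-o(1))B$.*

Divide the budget equally over $S$, so that $s_i\le1/\rho$ there. Let $Y$ be the mean of $y_i$ over $S$. By Cauchy–Schwarz,
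$$\mathbf 1_S^\top P^2\mathbf 1_S\ge(\mathbf 1_S^\top P\mathbf 1_S)^2/k\ge(1-2\zeta)k.$$
As $P^2$ is doubly stochastic and $y\le\mathbf 1$, the mean of $h_i$ over $S$ is at most $\rho(Y+2\zeta)$. Jensen's inequality and (3) give
$$Y\le\frac1Q+\frac{\varphi(\rho(Y+2\zeta))}{\rho}.$$
Since $\varphi(\rho t)/\rho<t$ for $t>0$, this forces $Y=o(1)$. Thus $g\ge kn(z-o(1))$, and the claim follows from (1).

**Claim ii)** *In the NO case, $\mathrm{OPT}\le(\mu(h_\rho)+o(1))B$.*

Take any feasible allocation. Theorem 7(b) below, whose proof does not use this section, gives $g\le3B$. So $\sum_id_i\le3k$. Put $t=Ad=\rho P^2d$. Lemma 6, applied to $d$ and $Pd$, gives
$$\|t\|_2^2\le\rho^2\|Pd\|_2^2=\rho^2d^\top P(Pd)\le72\rho^2\zeta k.$$
Since $0\le t_i\le h_+$, Eq (5) and Taylor's theorem give
$$d_i\le\varphi(h_+)v_i+e^{-h_+}(e^{t_i}-1)\le\varphi(h_+)v_i+e^{-h_+}t_i+t_i^2/2.$$
Multiply by $n$ and sum, using $\sum_it_i=\rho\sum_id_i$:
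$$(1-\rho e^{-h_+})\,g\le\varphi(h_+)B+36\rho^2\zeta kn.$$
The coefficient on the left tends to $1-\rho(1-z)=\kappa(h_\rho)>0$, which proves the claim.

Fixing $Q$ large enough and $\zeta$ small enough completes the reduction. □

**Proof of Theorem 5.** We use the vertex–edge incidence construction familiar from densest subgraph problems. Put
$$L=\lceil8\xi^{-1}\ln M\rceil,\qquad p=\frac1{16ML},\qquad\rho=16ML^2.$$
Then $p\rho=L$, and for large $M$,
$$\rho e^{-\xi L/4}\le16L^2/M\le\xi.\tag{6}$$
Let $\Delta$ be $16ML$ times a common denominator of the entries of $P$. Let $n=Qm\Delta$, where $Q\ge1/\xi$ is a large integer. Create two kinds of subpopulation.

- For each vertex $i$ there is a *hub* of size $n$, with local reproduction number $\rho$. Its residents stay at home.
- For each ordered pair $(i,j)$ with $P_{ij}>0$ there is a *satellite* of size $MnP_{ij}$, with local reproduction number $1/4$. It sends a fraction $p$ of its residents to each of its ends $i$ and $j$, or $2p$ to $i$ if $i=j$.

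Every subpopulation has one initial case, so every initial fraction is at most $1/Q$. Set $D=kQm$, so that $B=kn$. Each hub has $n(1+2Mp)\le2n$ people present, and $A\mathbf 1\le\rho\mathbf 1$.

**Observation.** *If a hub $i$ has $s_i\ge t\ge\xi$, then $\bar y_i\ge t/4$. Consequently, the hub and all satellites attached to it have hazard at least $Lt/4$.*

Indeed, $\bar y_i\ge y_i/2$, so $y_i\ge t\varphi(\rho y_i/2)$. If $y_i<t/2$, concavity and $\rho t/4\ge1$ give $y_i\ge2\varphi(\rho t/4)y_i>y_i$, a contradiction.

Taking $t=1/2$ without vaccination gives $h_-\ge L/8\ge\ln4$. Also $h_+\le\rho$, so $h_+/h_-\le128ML$. Finally, $J/N\le K\Delta/N\le2/Q$, so $\varepsilon\le\xi$ for large $Q$.

**Claim i)** *In the YES case, $\mathrm{OPT}\ge MB/2$.*

Vaccinate the hubs in $S$ completely. The satellites with both ends in $S$ have total size between $(1-\zeta)MB$ and $MB$. Let $Y$ be their total number of cases. The satellites with exactly one end in $S$ have total size at most $2\zeta MB$. Hence
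$$n\sum_{i\in S}\bar y_i\le k+2pY+2p\zeta MB.$$
Sum the inequality $y\le\iota+h$, weighted by size, over the satellites with both ends in $S$:
$$Y\le\frac{MB}{Q}+\frac Y4+2MLn\sum_{i\in S}\bar y_i\le\frac Y2+MB\left(\frac{1+2L}{Q}+\frac\zeta4\right).$$
For large $Q$ and small $\zeta$, this gives $Y\le MB/8$. Without vaccination, at least $3/4$ of every subpopulation is infected. So $g\ge\frac34(1-\zeta)MB-\frac18MB\ge MB/2$.

**Claim ii)** *In the NO case, $\mathrm{OPT}\le(1+5\xi)B$.*

Take any feasible allocation, and let $U$ be the set of hubs with $s_i<\xi$. These hubs have $v_i\ge1-2\xi$. Thus $|U|\le2k$, and $d_i\le v_i/(1-2\xi)$ on $U$. By Lemma 6, the satellites with both ends in $U$ have total size at most $32\zeta MB$.

Every other subpopulation has hazard at least $\xi L/4$, by the Observation. For these, (5) gives $d_i\le v_i+e^{-\xi L/4}(Ad)_i$. Moreover, $\langle\mathbf 1,Ad\rangle=\langle A\mathbf 1,d\rangle\le\rho g$. Summing and using (6),
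$$g\le\frac{B}{1-2\xi}+32\zeta MB+\xi g.$$
For $\zeta\le\xi/(32M)$ and $\xi\le1/10$, this implies $g\le(1+5\xi)B$. □

### Algorithmic approach and analysis

**Greedy algorithm descriptions.** Let
$$\Gamma(\mathbf x)=\max_i\,\bigl(g(\mathbf x+\mathbf e_i)-g(\mathbf x)\bigr)$$
be the best gain from one more bundle. A *greedy run* starts at $\mathbf 0$ and continues while both budget and susceptible people remain. Each step adds one or more bundles within the budget, with average gain per bundle at least $\Gamma(\mathbf x)$.

This covers three algorithms of [1].

1. **UnitGreedy** adds the best single bundle at each step, using $O(KD)$ evaluations of $g$. It is a greedy run.
2. **SingletonGreedy** and **$\ell$-EnumGreedy** call a subroutine that picks the subpopulation and number of bundles with the best gain per bundle. A single bundle is always an option wherever susceptible people remain. Started at $\mathbf 0$, the subroutine is therefore a greedy run, and both algorithms return an allocation at least as good.

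### Approximation guarantees

**Theorem 7.** *Consider any instance, with $\varepsilon$ as in (4), and let $\hat{\mathbf x}$ be the output of a greedy run. Then:*

*(a)* $g(\hat{\mathbf x})\ge(1-\varepsilon)\min\{\mu(h_+)B,\ f(\mathbf 0)\}$.

*(b)* $\mathrm{OPT}\le\gamma(h_+)\dfrac{\Psi(h_+)}{\Psi(h_-)}\,B$.

*(c)* $g(\hat{\mathbf x})\ge(1-\varepsilon)\,\Theta\cdot\mathrm{OPT}$, *where*
$$\Theta=\tau(h_+)\frac{\Psi(h_-)}{\Psi(h_+)}>0.81\left(\frac{h_-}{h_+}\right)^2.$$
*If $h_-\ge1$, then also $\Theta>0.29\,h_-/h_+$.*

We prove two lemmas. The first writes the outbreak size as a weighted sum of marginal gains, so that the gains cannot all be small.

**Lemma 8.** *For every allocation $\mathbf x$,*
$$\Gamma(\mathbf x)\ge\mu(h_+)\,\Delta\left(1-\frac{\mathcal E}{f(\mathbf x)}\right).$$

*Proof.* Write $f=f(\mathbf x)$, $\Gamma=\Gamma(\mathbf x)$, $\varphi_i=\varphi(h_i)$ and $\kappa_i=\kappa(h_i)$. Put $\omega=se^{-h}$ and $\Omega=\operatorname{diag}(\omega)$. By (3),
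$$c:=y-\Omega Ay=\iota+s\varphi(h)\kappa(h)=\iota+\omega\,(e^h-1-h)>0.$$
Thus $\Omega Ay<y$ with $y>0$, so $\Omega A$ has spectral radius below 1. The matrix $G=(\mathrm{Id}-\Omega A)^{-1}$ is nonnegative, and $y=Gc$. Therefore
$$f=\langle\mathbf 1,G\iota\rangle+\sum_is_i\varphi_i\kappa_i\langle\mathbf 1,G\mathbf e_i\rangle.\tag{7}$$

**Claim i)** $\langle\mathbf 1,G\iota\rangle\le\sigma:=J+(2h_+JN^2)^{1/3}$.

Let $u=G\iota$ and $a=Au$, so that $u=\iota+\omega a$. Since $\iota\le c$, we have $u\le y$ and $0\le a\le h$. Self-adjointness gives $\langle y,a\rangle=\langle h,u\rangle=\langle h,\iota\rangle+\langle\omega h,a\rangle$. Hence
$$\langle c,a\rangle=\langle h,\iota\rangle\le h_+J.$$
Now $c\ge\omega h^2/2\ge\omega a^2/2$, so $\langle\omega,a^3\rangle\le2h_+J$. Hölder's inequality gives $\langle\omega,a\rangle\le(2h_+J)^{1/3}N^{2/3}$. Adding $\langle\mathbf 1,\iota\rangle=J$ proves the claim.

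**Claim ii)** *For every $i$,* $\;s_i\varphi_i\kappa_i\langle\mathbf 1,G\mathbf e_i\rangle\le\Gamma\,(n_is_i\kappa_i/\Delta+1)$.

We may assume $s_i>0$. One more bundle at $i$ multiplies $s_i$ by $1-\theta$, where $\theta=\min\{1,\Delta/(n_is_i)\}$. Let $y'\le y$ be the new solution of (3), and obtain $\Omega'$ from $\Omega$ by multiplying its $i$th entry by $1-\theta$. Concavity of $\varphi$ gives
$$y-y'\ge\theta s_i\varphi_i\mathbf e_i+\Omega'A(y-y').$$
The matrix $(\mathrm{Id}-\Omega'A)^{-1}$ exists and is nonnegative, since $0\le\Omega'\le\Omega$. From $\Omega AG=G-\mathrm{Id}$ we get
$$(\mathrm{Id}-\Omega'A)G\mathbf e_i=\bigl(1+\theta(G_{ii}-1)\bigr)\mathbf e_i.$$
It follows that
$$\Gamma\ge\langle\mathbf 1,y-y'\rangle\ge\frac{s_i\varphi_i\langle\mathbf 1,G\mathbf e_i\rangle}{1/\theta-1+G_{ii}}.$$
Here $1/\theta-1\le n_is_i/\Delta$. Also $\kappa_iG_{ii}\le1$, because $y_i\ge G_{ii}c_i\ge G_{ii}\kappa_iy_i$. The claim follows.

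Since $h_i\le h_+$ and $\mu$ decreases,
$$\sum_in_is_i\kappa_i=\sum_i\frac{n_is_i\varphi_i}{\mu(h_i)}\le\frac f{\mu(h_+)}.$$
Substituting both claims in (7) gives $f-\sigma\le\Gamma\,\bigl(f/(\mu(h_+)\Delta)+K\bigr)$. As $\mu<2$,
$$\Gamma\ge\mu(h_+)\Delta\,\frac{f-\sigma}{f+\mu(h_+)K\Delta}\ge\mu(h_+)\Delta\left(1-\frac{\sigma+2K\Delta}{f}\right).\qquad\square$$

The second lemma bounds the nonlinear benefit of any allocation by a linear function of its doses. It uses the fact that infection occurs at shared locations.

**Lemma 9.** *For every allocation and every $\theta>0$,*
$$\Psi(\theta)\sum_{i:\,h_i^0\ge\theta}n_id_i\ \le\ \sum_in_i\,h_i^0\,\varphi(h_i^0)\,v_i.$$

*Proof.* Put $b_i=h_i^0/h_i\ge1$ and $a_i=y_i^0-b_iy_i$. The first claim is an inequality of Friedland–Karlin type [16], which we prove directly.

**Claim i)** $\langle h^0,a\rangle\ge0$.

By Cauchy–Schwarz,
$$\frac{(h_i^0)^2}{h_i}\le\sum_jp_{ij}\rho_j\frac{(\bar y^0_j)^2}{\bar y_j}.$$
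Multiply by $n_iy_i$ and sum over $i$. Since $\sum_in_ip_{ij}y_i=\hat n_j\bar y_j$, Eq (2) gives
$$\langle h^0,by\rangle\le\sum_j\hat n_j\rho_j(\bar y_j^0)^2=\langle h^0,y^0\rangle.$$

**Claim ii)** *If $t\ge\varphi(h_i^0)/h_i^0$, then $\varphi(h_i^0)v_i\ge ta_i+(1-t)d_i$.*

Since $1/\varphi(h)-1/h$ increases,
$$\frac{\varphi(h_i^0)}{\varphi(h_i)}\le1+\varphi(h_i^0)\left(\frac1{h_i}-\frac1{h_i^0}\right)\le1+t(b_i-1).$$
By (3), we then have
$$\varphi(h_i^0)v_i=(y_i^0-\iota_i)-(y_i-\iota_i)\frac{\varphi(h_i^0)}{\varphi(h_i)}\ge d_i-t(b_i-1)y_i=ta_i+(1-t)d_i.$$

Now fix $t=\varphi(\theta)/\theta\in(0,1)$. Claim (ii) applies with this $t$ whenever $h_i^0\ge\theta$. If $h_i^0<\theta$, apply it with $t_i=\varphi(h_i^0)/h_i^0\in(t,1)$ to get $\varphi(h_i^0)v_i\ge t_ia_i$. Together with $v_i\ge0$, this yields $\varphi(h_i^0)v_i\ge ta_i$, whatever the sign of $a_i$.

Multiply these inequalities by $n_ih_i^0$ and sum:
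$$\sum_in_ih_i^0\varphi(h_i^0)v_i\ge t\langle h^0,a\rangle+(1-t)\theta\sum_{i:\,h_i^0\ge\theta}n_id_i.$$
Claim (i) and $(1-t)\theta=\Psi(\theta)$ finish the proof. □

**Proof of Theorem 7.** For (a), we may assume $\varepsilon<1$. If the run ever reaches $f(\mathbf x)\le\varepsilon f(\mathbf 0)$, monotonicity gives $g(\hat{\mathbf x})\ge(1-\varepsilon)f(\mathbf 0)$. Otherwise $f(\mathbf x)>\varepsilon f(\mathbf 0)\ge\mathcal E>J$ throughout. Susceptible people then always remain, so all $D$ bundles are used. By Lemma 8, every step gains at least $(1-\varepsilon)\mu(h_+)\Delta$ per bundle.

Part (b) is Lemma 9 with $\theta=h_-$, since $\sum_in_iv_i\le B$ and $h_i^0\varphi(h_i^0)\le\gamma(h_+)\Psi(h_+)$.

For (c), part (b) gives $\mu(h_+)B\ge\Theta\cdot\mathrm{OPT}$. Also $f(\mathbf 0)\ge\mathrm{OPT}\ge\Theta\cdot\mathrm{OPT}$. Now apply (a). The first lower bound on $\Theta$ follows from Lemma 1. The second follows because $1/e\le\Psi(h)/h\le1$ for $h\ge1$, and $0.81/e>0.29$. □

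## Results

### Optimality of greedy algorithms under uniform transmission

**Corollary 10.** *For every $\rho>1$ and $\xi>0$ there is $c>0$ with the following property. If every $\rho_j=\rho$, $\max_i\iota_i\le c$ and $K\Delta/N\le c$, then UnitGreedy, SingletonGreedy and $\ell$-EnumGreedy have approximation factor at least*
$$\frac{1-1/\rho}{1-\rho(1-z)}-\xi.$$
*The constant $c$ does not depend on the travel network, the number or sizes of the subpopulations, or the budget.*

*Proof.* Here $A\mathbf 1=\rho\mathbf 1$. Let $z_c>0$ solve $z_c=c+(1-c)\varphi(\rho z_c)$. Lemma 3 gives $z\mathbf 1\le y^0\le z_c\mathbf 1$, and $z_c\to z$ as $c\to0$. So $h_-,h_+\to h_\rho$ and $\varepsilon\to0$, uniformly over instances. Apply Theorem 7(c) and (1). □

By Theorem 4, this factor is the exact approximation threshold for rational $\rho$, assuming SSEH and $\mathrm P\ne\mathrm{NP}$. Table 1 lists some values.

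**Table 1. Cases averted per dose, and the approximation threshold (rounded).**

| $\rho$ | Attack rate $z$ | First dose, $\mu$ | To herd immunity, $\gamma$ | Threshold $\tau$ |
|---|---|---|---|---|
| 1.2 | 0.31 | 1.78 | 1.88 | 0.945 |
| 1.5 | 0.58 | 1.56 | 1.75 | 0.891 |
| 2 | 0.80 | 1.34 | 1.59 | 0.842 |
| 3.3 | 0.96 | 1.11 | 1.37 | 0.810 |
| 6 | 0.997 | 1.01 | 1.20 | 0.846 |

### Performance of the Population baseline

Allocation in proportion to population was the strongest baseline in [1]. Under uniform conditions, it has the same guarantee as greedy allocation.

**Corollary 11.** *Suppose that all $\rho_j$ are equal, all $\iota_i$ are equal, and bundles may be split. On every travel network, proportional allocation averts at least $(1-\varepsilon)\tau(h_+)\,\mathrm{OPT}$ cases.*

*Proof.* Under proportional allocation, the solution of (3) is constant. It equals the solution for one isolated population of size $N$ that receives all $B$ doses. That instance has the same $f(\mathbf 0)$ and $h_+$, and no larger $\varepsilon$. UnitGreedy has no choices to make on it, so the bound in Theorem 7(a) holds for proportional allocation. Combine this with Theorem 7(b) for the original network, whose proof does not use integrality. □

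### Unequal transmission

For arbitrary local reproduction numbers, $\mu>1$ and Theorem 7(a) give
$$g(\hat{\mathbf x})\ge(1-\varepsilon)\min\{B,f(\mathbf 0)\}.$$
In particular, a budget equal to the unvaccinated outbreak size leaves at most $\varepsilon f(\mathbf 0)$ cases. Theorem 5 shows that, under SSEH, it is NP-hard to tell whether the best return is about one case per dose or an arbitrarily large constant. Table 2 summarizes the approximation bounds.

**Table 2. Approximation factors in the limit of small seeds and bundles.** The last column assumes SSEH and $\mathrm P\ne\mathrm{NP}$.

| Instances | Greedy achieves | Polynomial-time limit |
|---|---|---|
| Common rational $\rho>1$ | $\tau(h_\rho)>0.81$ | $\tau(h_\rho)$ |
| $h_-\ge1$ and $h_+/h_-\le H$ | $0.29/H$ | $O((\log H)/H)$ |
| $h_+/h_-\le H$ | $0.81/H^2$ | $O((\log H)/H)$ |

## Discussion

Greedy allocation has a constant-factor guarantee in this model whenever hazards are comparable and seeds and bundles are small. No form of diminishing returns is needed. Under uniform transmission, the next greedy dose does essentially as well as the first dose in an isolated population, or better, until the outbreak is nearly gone. No allocation does essentially better per dose than bringing an isolated population to herd immunity. To gain the difference, an algorithm would have to find small, nearly closed communities in the travel network, which is the small-set expansion problem.

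The results have several limits.

- They concern the final-size equation (3). We do not prove them for the linear daily update used in [1], for a finite horizon, or for the peak-reduction objective.
- The experiments in [1] scale transmission by population density. Corollary 10 does not cover that choice, and Theorem 7(c) may be weak there.
- The error $\varepsilon$ decays only as the sixth root of $J/N$, so it need not be negligible for a population the size of a U.S. state. Lemma 8 gives a sharper bound at each step.
- The hardness results are conditional on SSEH.

The best dependence on $H$ when $h_-<1$ remains open, as does the logarithmic gap when $h_-\ge1$.

## Supporting information

**Proof of Lemma 1.** For real $h\neq0$,
$$\frac{\Psi(h)}{h^2}=\int_0^1(1-t)e^{-th}\,dt,$$
which is positive and strictly decreasing. Direct computation gives $\mu(h)=1+\Psi(h)/\Psi(-h)$. So $\mu$ decreases and lies in $(1,2)$. Concavity shows that $\varphi(h)/h$ decreases. The derivative of $1/\varphi(h)-1/h$ is $h^{-2}-(2\sinh(h/2))^{-2}>0$.

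Next,
$$1-\tau(h)=\frac{e^h+e^{-h}-2-h^2}{h(e^h-1-h)}\ge0.$$
Thus $\tau(h)>0.81$ is equivalent to $F(h)>0$, where
$$F(h)=(0.19h-1)e^h+2-0.19h+0.81h^2-e^{-h}.$$
We have $F(0)=F'(0)=F''(0)=0$ and $F'''(0)>0$. The function $e^{-h}F'''(h)=0.19h-0.43+e^{-2h}$ is strictly convex, so $F'''$ has at most two zeros. By Rolle's theorem, $F'$ has at most two positive zeros.

Evaluation gives
$$F(3.1)>0.026,\qquad -0.03<F'(3.1)<0<F'(3.2).$$
So $F$ rises, falls and rises again, and its only local minimum on $(0,\infty)$ lies in $(3.1,3.2)$. On that interval,
$$F''(h)=(0.19h-0.62)e^h+1.62-e^{-h}>-0.031\cdot25+1.62-0.05>0.$$
Hence $F\ge F(3.1)+0.1F'(3.1)>0.023$ there, and $F>0$ on $(0,\infty)$. Finally, $\gamma=\mu/\tau<2/0.81<3$. □
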